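# The Number of False Optimal Values of a Perturbed Singular Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semidefinite program with a strictly feasible primal problem and linearly independent constraints, under perturbations that keep the dual problem feasible. When the constraints are enforced only up to a tolerance, the optimal value can rest at a wrong number over a long range of tolerances. A number at which it rests, in the limit of vanishing perturbation, is called a plateau value. We prove that the largest number of plateau values for matrices of order $n$ is $2^{\Theta(n\log n)}$. The upper bound holds for every continuous perturbation. The lower bound comes from a linear perturbation of two entries. It satisfies the continuity criterion of Sekiguchi and Waki, except that the rank in their rank condition increases by exactly one. In contrast, a linear perturbation of one constraint has at most two plateau values, and a linear perturbation of $s$ constraints of a linear program has at most $s+1$.

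## 1 Introduction

A *semidefinite program* (SDP) optimizes a linear function over an affine section of the cone of positive semidefinite matrices. Interior point methods solve it up to a tolerance. Without strict feasibility their output can be far from the optimal value [15]. A natural remedy is to raise the precision and lower the tolerance until the output stops changing.

Sekiguchi and Waki [12] studied perturbations of the coefficient matrices when the primal problem is strictly feasible and the dual problem is not. They proved that the optimal value is continuous if the dual stays feasible, its minimal face moves continuously, and a rank condition holds. They also solved an $H_\infty$ control problem after changing one entry by about $10^{-16}$. The computed value was close to $-\sqrt5$ at tolerance $10^{-10}$, while the correct value $-\sqrt2$ appeared at tolerance $10^{-50}$ [12, Table 1].

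This experiment shows one false value before the true one. We ask how many there can be, and whether their number is small when the assumptions of [12] almost hold. We count *plateau values*: limits of the relaxed optimal value, as the perturbation and the tolerance tend to zero, that are unchanged when the tolerance is multiplied by any constant. Both objective values on the infeasible central path approach each plateau value (Proposition 2.4). Thus neither the residuals nor the duality gap reveal that such a value is false.

The first contribution is an upper bound. Under Condition 1 below, an SDP of order $n$ has at most $(n^2+n+7)^{n+1}$ plateau values (Theorem 3.1). The perturbation need not be semialgebraic. The exponent drops to $n-r+1$ if feasible points of the perturbed dual problems converge to a matrix of rank $r$.

The second contribution is a construction with $n^{\Omega(n)}$ plateau values (Theorem 3.2). Only two entries are perturbed, and they are perturbed linearly. The minimal face moves polynomially, and the rank condition fails by exactly one. So the continuity theorem of [12], which gives a single plateau value, has no approximate version with few of them: the smallest failure of the rank condition already gives the worst case, up to the constant in the exponent. Two perturbed constraints are necessary for this, and linear programs cannot behave in this way under linear perturbations (Propositions 5.1 and 5.2).

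Lasserre and Magron [8] model an inaccurate solver by relaxing the constraints, as we do. Tsuchiya et al. [14] analyze the limiting values of regularized singular SDPs with fixed coefficient matrices. We know of no earlier bound on the number of plateau values. General estimates for SDPs from real algebraic geometry, such as those for the central path in [3], are exponential in $n^2$. Our upper bound uses a different argument. It combines a cone factorization in the sense of [7] with the extraction of factors of constant rank from a matrix product, as in Jacob's pumping lemma (see [4]).

The construction borrows several ideas. Its first half is a many-digit variant of the tropical staircase of Allamigeon et al. [1]. Maxima and geometric means are modeled as in [2], and we use Sturm's chain of square roots [13]. Constants given by circuits are produced through SDP duality in [6, 10]. Our multiplications instead use the standard fact that a kernel vector of a principal block lies in the kernel of the whole positive semidefinite matrix (see, e.g., [9]).

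Section 2 introduces plateau values. Section 3 states the main results and proves the upper bound, and Section 4 gives the construction. Section 5 treats simpler perturbations and the control problem of [12]. Section 6 concludes.

## 2 Preliminaries on Perturbed Programs and Plateau Values

### 2.1 Semidefinite Program and Minimal Face

We write $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$. We put $A\bullet X=\operatorname{tr}(AX)$ and $[m]=\{1,\dots,m\}$. Let $A_0(t),\dots,A_m(t)\in\mathbb S^n$ and $b(t)\in\mathbb R^m$ be defined for $t\ge0$ and continuous at $t=0$. Set $\mathcal A_tX=(A_k(t)\bullet X)_{k\in[m]}$ and $\mathcal A_t^*y=\sum_{k\in[m]}y_kA_k(t)$. As in [12], the primal and dual problems are

$$\sup\{b(t)^Ty: A_0(t)-\mathcal A_t^*y=Z,\ Z\in\mathbb S^n_+\},\tag{$P_t$}$$

$$\inf\{A_0(t)\bullet X:\mathcal A_tX=b(t),\ X\in\mathbb S^n_+\}.\tag{$D_t$}$$

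At $t=0$ we write $(P)$, $(D)$, $A_k$ and $b$. The following is assumed in all general statements.

**Condition 1.** $(P)$ has a feasible point with $Z\in\mathbb S^n_{++}$, the matrices $A_1,\dots,A_m$ are linearly independent, and $(D_t)$ is feasible for all sufficiently small $t\ge0$.

The *minimal face* of $(D_t)$ is the smallest face of $\mathbb S^n_+$ containing its feasible set. The *face condition* holds if, for small $t\geq 0$, this face is
$$\{Q(t)\operatorname{diag}(O,Y)Q(t)^T:Y\in\mathbb S^r_+\},$$
where $r$ is fixed and $Q(t)$ is nonsingular and continuous at $0$. Let $R(t)$ be the dimension of the span of the lower right $r\times r$ blocks of $Q(t)^TA_k(t)Q(t)$, $k\in[m]$. The *rank condition* is $R(t)=R(0)$ for small $t$. The feasible set meets the relative interior of the minimal face, so
$$R(t)=r(r+1)/2-\dim(\text{feasible set of }(D_t)).\tag{1}$$

**Theorem 2.1** ([12, Theorem 3.1]). *Under Condition 1, the face condition and the rank condition imply that the optimal value of $(D_t)$ is continuous at $t=0$.*

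### 2.2 Plateau Values

We call $X\in\mathbb S^n_+$ *$\delta$-feasible* if $\|\mathcal A_tX-b(t)\|_\infty\le\delta$, and we set
$$v(t,\delta)=\inf\{A_0(t)\bullet X: X\text{ is $\delta$-feasible}\}.$$

Let $\hat y$ be strictly feasible for $(P)$. Then $A_0(t)-\mathcal A_t^*\hat y\succeq\epsilon_0I$ for small $t$ and some $\epsilon_0>0$. Hence, for a constant $C_0$, every $\delta$-feasible $X$ satisfies
$$A_0(t)\bullet X\ge\epsilon_0\operatorname{tr}X-C_0(1+\delta).\tag{2}$$
So the infimum is attained, and $v(t,\cdot)$ is finite, convex, nonincreasing and continuous on $[0,\infty)$. For $\delta>0$ the relaxed problem satisfies Slater's condition, and therefore
$$v(t,\delta)=\max\{b(t)^Ty-\delta\|y\|_1: A_0(t)-\mathcal A_t^*y\in\mathbb S^n_+\}.\tag{3}$$

A real number $\nu$ is a **plateau value** if there is a function $\delta(t)>0$ with $\delta(t)\to0$ such that
$$\lim_{t\downarrow0}v(t,\kappa\delta(t))=\nu\qquad\text{for every }\kappa>0.$$
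We call $\delta(\cdot)$ a *tolerance for* $\nu$. Since $\kappa$ is arbitrary, the definition does not depend on the norm used for the residual.

**Lemma 2.2.**

1. *If $\nu<\nu'$ are plateau values with tolerances $\delta,\delta'$, then $\delta'(t)/\delta(t)\to0$.*
2. *The smallest plateau value is $v(0,0)$.*
3. *Every plateau value is at most $\liminf_{t\downarrow0}v(t,0)$. If $v(t,0)$ has a finite limit, this limit is a plateau value.*

*Proof.* For each $\kappa>0$ we have $v(t,\kappa\delta(t))<v(t,\delta'(t))$ for small $t$, so $\delta'(t)<\kappa\delta(t)$. This proves Part 1.

By (2), the optimal solutions along a tolerance are bounded. Their accumulation points are feasible for $(D)$, so every plateau value is at least $v(0,0)$. If $X^*$ is optimal for $(D)$, then $(t+\|\mathcal A_tX^*-b(t)\|_\infty)^{1/2}$ is a tolerance for $v(0,0)$.

The first claim of Part 3 follows from monotonicity. For the second, choose $\delta_0(t)\in(0,1]$ with $v(t,\delta_0(t))\ge v(t,0)-t$, and use the tolerance $t\delta_0(t)$. ∎

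In particular, there is exactly one plateau value under the assumptions of Theorem 2.1. For polynomial data, plateau values can be found as the steps of a staircase.

**Lemma 2.3.** *Suppose that the data are polynomial in $t$ and that $v(t,0)$ is bounded near $0$. Then there is a finite set $\Sigma$ with the following property. For each component $J$ of $(0,\infty)\setminus\Sigma$, all functions $t^\alpha$ with $\alpha\in J$ are tolerances for one plateau value.*

*Proof.* The function $v$ is bounded and semialgebraic near the origin. So it satisfies $\sum_{i,j}t^i\delta^jP_{ij}(v(t,\delta))=0$ for finitely many nonzero polynomials $P_{ij}$ (see [5]). Let $\Sigma$ consist of the $\alpha$ at which two of the numbers $i+\alpha j$ coincide. On a component $J$, a single pair $(i,j)$ gives the smallest of these numbers.

For rational $\alpha\in J$, the bounded semialgebraic function $v(t,t^\alpha)$ has a limit. Suppose that two rationals $\alpha<\alpha'$ in $J$ give different limits. Choose $\nu$ strictly between the limits with $P_{ij}(\nu)\ne0$. For small $t$, continuity in $\delta$ gives $\alpha(t)\in[\alpha,\alpha']$ with $v(t,t^{\alpha(t)})=\nu$. Dividing the polynomial relation by $t^{i+\alpha(t)j}$ and letting $t\to0$ gives $P_{ij}(\nu)=0$, a contradiction.

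Thus the limit is the same for all rational $\alpha\in J$. Monotonicity in $\delta$ extends this to $v(t,\kappa t^\alpha)$ for all $\alpha\in J$ and $\kappa>0$. ∎

The next proposition applies in particular to the infeasible central path [11], on which $XZ=\mu I$.

**Proposition 2.4.** *Let $\delta(\cdot)$ be a tolerance for $\nu$, and put $\mu=\delta(t)$. Fix $X^0,Z^0\in\mathbb S^n_{++}$ and $y^0\in\mathbb R^m$, and set*
$$\Delta b=\mathcal A_tX^0-b(t),\qquad \Delta A=A_0(t)-\mathcal A_t^*y^0-Z^0.$$
*Suppose that $X,Z\in\mathbb S^n_+$ and $y\in\mathbb R^m$, depending on $t$, satisfy*
$$\mathcal A_tX=b(t)+\mu\Delta b,\qquad A_0(t)-\mathcal A_t^*y-Z=\mu\Delta A,\qquad X\bullet Z\to0.$$
*Then $A_0(t)\bullet X\to\nu$ and $b(t)^Ty\to\nu$.*

*Proof.* Fix $\kappa>0$ and put $\lambda=\kappa\mu$. Let $X'$ attain $v(t,\epsilon\lambda)$, where $\epsilon>0$ is a small constant. By linear independence there is $H$ with $\mathcal A_t(X'+H)=b(t)$ and $\|H\|\le C\epsilon\lambda$, where $C$ does not depend on $\epsilon$ or $t$.

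If $\epsilon$ is small enough, $X''=(1-\lambda)(X'+H)+\lambda X^0$ is positive semidefinite for small $t$. It is bounded by (2), it satisfies $\mathcal A_tX''=b(t)+\lambda\Delta b$, and $A_0(t)\bullet X''\to\nu$. From $Z\bullet X''\ge0$ we obtain
$$y^T(b(t)+\kappa\mu\Delta b)\le\nu+o(1).\tag{4}$$

On the other hand, $y^T(b(t)+\mu\Delta b)=(A_0(t)-\mu\Delta A)\bullet X-X\bullet Z$. With (2) and (4) for $\kappa=1$, this shows that $X$ is bounded and that $A_0(t)\bullet X\le\nu+o(1)$. Since $X$ is $O(\mu)$-feasible, the reverse inequality also holds. Hence $A_0(t)\bullet X$ and $y^T(b(t)+\mu\Delta b)$ both tend to $\nu$. Finally, (4) with $\kappa=1/2$ and $\kappa=2$ gives $\mu y^T\Delta b\to0$. ∎

## 3 Main Results

### 3.1 The Number of Plateau Values

**Theorem 3.1.** *Under Condition 1, there are at most $(n^2+n+7)^{n+1}$ plateau values. If $(D_t)$ has feasible points that converge to a matrix of rank $r$ as $t\to0$, there are at most $(n^2+n+7)^{n-r+1}$.*

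**Theorem 3.2.** *Let $B\ge2$, $L\ge1$ and $n\ge40B^2+11L+6$ be integers. There are an SDP of order $n$ with rational data and a perturbation satisfying Condition 1, with the following properties.*

1. *In each of two coefficient matrices, one entry (together with its transpose) changes by a constant multiple of $t$. All other data are fixed.*
2. *The feasible set of $(D)$ is a segment. For small $t>0$, the feasible set of $(D_t)$ is a single point with objective value $0$. This point converges to a matrix of rank $r=n-10L-5$.*
3. *The face condition holds with this $r$ and a polynomial $Q(t)$. For small $t>0$ we have $R(t)=R(0)+1$.*
4. *There are plateau values $\nu_0<\nu_1<\dots<\nu_{B^L-1}<0$ with $|\nu_x|\ge2|\nu_{x+1}|$. Each has the tolerance $t^\alpha$ for all $\alpha$ in a nonempty open interval. For the last one, this interval lies in $(B^L,\infty)$.*

Let $N(n)$ be the largest number of plateau values of an SDP of order $n$ under Condition 1. Let $N(n,s)$ be the largest number when $(D_t)$ is also required to have feasible points converging to a matrix of rank at least $n-s$.

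**Corollary 3.3.** *We have*
$$n^{(1/22-o(1))n}\le N(n)\le n^{(2+o(1))n}.$$
*Moreover, $N(n,s)=n^{\Theta(s)}$ uniformly for $n\ge400$ and $15\le s\le n/2$.*

*Proof.* The upper bounds follow from Theorem 3.1. For the first lower bound, take $B=\lfloor\sqrt{n/\log n}\rfloor$ and $L=\lfloor(n-40B^2-6)/11\rfloor$ in Theorem 3.2. For the second, take $B=\lfloor\sqrt n/10\rfloor$ and $L=\lfloor(s-5)/10\rfloor$. ∎

Part 4 of Theorem 3.2 also gives a lower bound on the precision required. For every $\alpha\le B^L$, the error $v(t,0)-v(t,t^\alpha)$ stays bounded away from zero as $t\to0$.

We give a simple staircase before turning to the proofs.

**Example 3.4.** Minimize $-\sum_{i=1}^sx_i$ over $x,x',u\in\mathbb R^s_+$ subject to
$$x_i+x_i'=1\ \ (i\in[s]),\qquad u_1+t(x_1+u_2)=0,\qquad u_i=t(x_i+u_{i+1})\ \ (2\le i\le s),$$
where $u_{s+1}=0$. This is an SDP with diagonal data, and Condition 1 holds.

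For $t\le1/2$, every $\delta$-feasible point satisfies $\sum_it^ix_i\le2\delta$. Conversely, each $x\in[0,1]^s$ with $\sum_it^ix_i\le\delta$ extends to a $\delta$-feasible point. So $t^\alpha$ is a tolerance for $-(s-i)$ when $i<\alpha<i+1$ and $0\le i\le s$. Here $s$ perturbed constraints give $s+1$ plateau values.

### 3.2 Proof of Theorem 3.1

Put $K=n^2+n+7$. The counting is done by the following lemma, which does not involve $t$.

**Lemma 3.5.** *Let $N\ge2$ and $\nu_1<\dots<\nu_N$. Suppose that $U_i,V_i\in\mathbb S^n_+$ and $T_{ij}\in\mathbb R^{n\times n}$ satisfy*
$$T_{ij}T_{jl}=T_{il}\quad(i<j<l),\qquad U_i\bullet(T_{ij}V_jT_{ij}^T)=\nu_j-\nu_i\quad(i<j).$$
*If $\operatorname{rank}T_{1N}\ge r$, then $N\le K^{n-r+1}$.*

*Proof.* We show by downward induction on $\rho$ that
$$i<j\ \text{ and }\ \operatorname{rank}T_{ij}\ge\rho\quad\Longrightarrow\quad j-i<K^{n-\rho+1}.$$
This is vacuous for $\rho=n+1$. Assume it for $\rho+1$, and suppose that $\operatorname{rank}T_{ij}\ge\rho$ and $j-i\ge K^{n-\rho+1}$.

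Keep only the indices $i+aK^{n-\rho}$ for $a=0,\dots,K$, and rename them $0,\dots,K$. Each $T_{ab}$ is a factor of the original $T_{ij}$, so its rank is at least $\rho$. By the induction hypothesis its rank is exactly $\rho$. As $\nu_b\ne\nu_a$, we have $\rho\ge1$.

Choose $F\in\mathbb R^{\rho\times n}$ and $G\in\mathbb R^{n\times\rho}$ with $FT_{0K}G=I_\rho$. For $a\in[K-1]$ set $G_a=T_{aK}G$ and $F_a=FT_{0a}$. For $a<b$ in $[K-1]$ we have
$$F_aG_a=I_\rho,\qquad T_{ab}G_b=G_a,\qquad F_aT_{ab}=F_b.$$
Thus $G_a$ and $T_{ab}$ have the same range, and $G_aF_a$ is a projection onto it. It follows that $T_{ab}=G_aF_aT_{ab}=G_aF_b$.

Consider the matrix with entries
$$H_{ab}=(G_a^TU_aG_a)\bullet(F_bV_bF_b^T)+\nu_a-\nu_b\qquad(a,b\in[K-1]).$$
The inner product is taken in $\mathbb S^\rho$, so $\operatorname{rank}H\le n(n+1)/2+2$.

By the factorization of $T_{ab}$, we have $H_{ab}=0$ for $a<b$. By positive semidefiniteness, $H_{ab}>0$ for $a>b$. The even rows and odd columns of $H$ therefore form a nonsingular triangular matrix of order $(K-1)/2=n(n+1)/2+3$. This is a contradiction. ∎

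*Proof of Theorem 3.1.* Let $\nu_1<\dots<\nu_N$ be plateau values with tolerances $\delta_i=\delta_i(t)$, where $N\geq2$. By Lemma 2.2, $\delta_1\ge\dots\ge\delta_N$ for small $t$. Let $X_i$ attain $v(t,\delta_i)$, let $y_i$ attain the maximum in (3), and put $Z_i=A_0(t)-\mathcal A_t^*y_i$.

Using $y_i$ in (3) at $\delta_i/2$ gives
$$v(t,\delta_i/2)\ge v(t,\delta_i)+\tfrac12\delta_i\|y_i\|_1.$$
Hence $\delta_i\|y_i\|_1\to0$ and $b(t)^Ty_i\to\nu_i$. For $i\le j$ it follows that
$$Z_i\bullet X_j=A_0(t)\bullet X_j-b(t)^Ty_i-y_i^T(\mathcal A_tX_j-b(t))\longrightarrow\nu_j-\nu_i.\tag{5}$$

For the second assertion, let $X^\circ_t$ be the given feasible points. For the first, put $X_t^\circ=O$ and $r=0$. In both cases $Z_i\bullet X_t^\circ$ is bounded. Define
$$W_j=\sum_{l\ge j}X_l+X^\circ_t+\Big(1+\sum_i\operatorname{tr}Z_i\Big)^{-1}I.$$
Then $W_1\succeq\dots\succeq W_N\succ O$. These matrices are bounded by (2), and $Z_i\bullet W_i$ is bounded by (5). Therefore the matrices
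$$U_i=W_i^{1/2}Z_iW_i^{1/2},\qquad V_j=W_j^{-1/2}X_jW_j^{-1/2},\qquad T_{ij}=W_i^{-1/2}W_j^{1/2}\quad(i<j)$$
are bounded; note that $V_j\preceq I$ and $T_{ij}T_{ij}^T\preceq I$. They satisfy $T_{ij}T_{jl}=T_{il}$ and $U_i\bullet(T_{ij}V_jT_{ij}^T)=Z_i\bullet X_j$.

Take a sequence $t\to0$ along which all these matrices and the $W_j$ converge. Since $W_1^{1/2}T_{1N}=W_N^{1/2}$ and $W_N\succeq X_t^\circ$, the limit of $T_{1N}$ has rank at least $r$. By (5), Lemma 3.5 applies to the limits. ∎

## 4 A Perturbation with Many Plateau Values

This section proves Theorem 3.2. We first define a circuit that reads $L$ digits in base $B$ from the exponent of the tolerance and returns them in a constant factor. We then write the circuit as an SDP. Each digit needs choices among $B$ alternatives, but it costs only eleven rows, because all alternatives are stored in columns belonging to one shared block.

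Let $\sigma\in(0,1)$ be a rational number, to be chosen at the end. Put
$$\tau_l=t^{(8B)^{L-l}},\qquad \sigma_l=\sigma^{4^{l-1}B^{L-l}}\quad(l\in[L]),\qquad\theta_*=\sigma^{(4B)^L}.$$
In this section, constants $C$ and those implied by $O(\cdot)$ depend only on $B$, $L$ and $n$. In particular, they do not depend on $\sigma$. The meaning of "small $t$" may depend on all parameters.

### 4.1 A Circuit That Reads the Tolerance

The circuit has two sources, $s_0$ and $c_1$, and two kinds of nodes. A *mean node* takes the geometric mean of two inputs, the second of which may be the constant $1$. A *selection node* with inputs $u',u''$ and coefficients $(\beta_j,\gamma_j)$ takes the value
$$\max_{0\le j<B}\ \beta_j\min\{\sqrt{u'},\ \sqrt{u''}/\gamma_j\}.$$

The mean nodes are $s_i=\sqrt{s_{i-1}}$ for $i\in[L+1]$, where we also write $d_1$ for $s_{L+1}$, and
$$d_l'=\sqrt{c_ld_l},\qquad d_{l+1}=\sqrt{d_l'},\qquad f_l=\sqrt{c_l},$$
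$$f_l'=\sqrt{c_lf_l},\qquad f_l''=\sqrt{c_lf_l'},\qquad h_l=\sqrt{f_l''g_{l+1}}$$
for $l\in[L]$, together with $f_{L+1}=\sqrt{c_{L+1}}$ and $g_{L+1}=\sqrt{f_{L+1}}$. The selection nodes are, for $l\in[L]$,

- $c_{l+1}$, with inputs $c_l,d_l$ and $(\beta_j,\gamma_j)=(\tau_l^{16j},\tau_l^{32j+16})$;
- $g_l$, with inputs $f_l,h_l$ and $(\beta_j,\gamma_j)=(\sigma_l^j,\tau_l^j)$.

There are $D=9L+5$ nodes, including the sources. The circuit is acyclic: the nodes $s,c,d,f$ are evaluated in increasing order of their indices, and then $g_{L+1},h_L,g_L,\dots,h_1,g_1$.

For an integer $x=\sum_{l=1}^La_lB^{L-l}$ with digits $0\le a_l<B$, define the interval
$$I_x=\sum_{l=1}^L2a_l(2B)^{1-l}+\big[0,(2B)^{1-L}\big].$$

**Lemma 4.1.** *Suppose that $0<t\le\theta_*$, $0<c_1\le1$, and $d_1/c_1=\tau_1^{32z}$ for some $z\in I_x$. Then $g_1=c_1^{1/4}\sigma^x$. All nodes other than $s_0,\dots,s_L$ have values in $[\theta_*d_1,1]$.*

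*Proof.* Put $z_1=z$ and $z_{l+1}=2B(z_l-2a_l)$. The definition of $I_x$ gives $z_l\in[2a_l,2a_l+1]$ for $l\in[L]$.

Suppose that $d_l/c_l=\tau_l^{32z_l}$. The $j$th term in the definition of $c_{l+1}$ is
$$\sqrt{c_l}\ \tau_l^{16\max\{j,\ z_l-j-1\}}.$$
The maximum in the exponent equals $a_l$ for $j=a_l$, and it is at least $a_l$ for every other $j$. Thus
$$c_{l+1}=\sqrt{c_l}\,\tau_l^{16a_l},\qquad d_{l+1}=\sqrt{c_l}\,\tau_l^{8z_l}.\tag{6}$$
For $l<L$, the relation $\tau_l=\tau_{l+1}^{8B}$ gives $d_{l+1}/c_{l+1}=\tau_{l+1}^{32z_{l+1}}$. So (6) holds for all $l\in[L]$.

Next put $x_l=\sum_{i\ge l}a_iB^{L-i}$ and $\theta_l=\sigma^{4^{l-1}x_l}$. Then $\theta_{L+1}=1$, $\theta_1=\sigma^x$, and
$$\theta_l=\sigma_l^{a_l}\theta_{l+1}^{1/4},\qquad\sigma_l\le\theta_{l+1}^{1/4}\le1,\qquad\theta_l\ge\theta_*.$$
We show by downward induction that $g_l=c_l^{1/4}\theta_l$. This is clear for $l=L+1$. If it holds for $l+1$, then $f_l''=c_l^{7/8}$ and (6) give $\sqrt{h_l}=c_l^{1/4}\tau_l^{a_l}\theta_{l+1}^{1/4}$. Hence
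$$g_l=c_l^{1/4}\max_{0\le j<B}\sigma_l^j\min\{1,\ \tau_l^{a_l-j}\theta_{l+1}^{1/4}\}.$$
The term with $j=a_l$ equals $\theta_l$. A term with $j>a_l$ is at most $\sigma_l^{a_l+1}\le\theta_l$. A term with $j<a_l$ is at most $\tau_l\le t\le\theta_l$. This completes the induction.

Finally, $d_1\le d_l\le c_l\le1$ for all $l$, by (6) and $d_{l+1}=(c_ld_l)^{1/4}$. So the values of $c_l$, $d_l$ and $g_l$ lie in $[\theta_*d_1,1]$. The remaining nodes in the statement are obtained from these and $1$ by geometric means. ∎

### 4.2 The Semidefinite Program

Put $M=n-11L-6$, so that $M\ge40B^2$. The rows of $X$ are indexed by the $D$ nodes, by symbols $p_l,q_l$ for $l\in[L]$, and by the integers $0,1,\dots,M$. We write $X[u,u']$ for an entry and $e_u$ for a coordinate vector. From now on, $\operatorname{val}(u)$ denotes the value of the node $u$ in the circuit. The constant input $1$ corresponds to the index $0$, with $\operatorname{val}(0)=1$.

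The objective is to minimize $-w$, where $w=X[0,1]$.

A *multiplication of level $l$* acts on an entry $\xi$ as follows. It takes an index $i\in[M]$ not yet used for a multiplication of this level, imposes the equation
$$X[p_l,i]=\xi,\tag{7}$$
and returns the entry $X[q_l,i]$. We denote by $\langle\tau_l^k\xi\rangle$ the entry returned after $k$ successive multiplications. For $k=0$ it is $\xi$ itself. We also write $\langle\sigma_l^j\xi\rangle=\sigma_l^j\xi$, which needs no multiplication of this kind.

Besides the equations (7), the constraints are the following.

**(E1)** $X[u,u]=1$ for $u\in\{0,\dots,M,p_1,\dots,p_L\}$, and $X[s_0,s_0]=0$.

**(E2)** $X[p_L,q_L]=t\,X[p_L,p_L]$ and $X[q_L,q_L]=t\,X[p_L,q_L]$. For $2\le l\le L$,
$$X[p_{l-1},q_{l-1}]=\langle\tau_l^{8B-1}X[p_l,q_l]\rangle,\qquad X[q_{l-1},q_{l-1}]=\langle\tau_l^{16B-1}X[p_l,q_l]\rangle.$$

**(E3)** For a mean node $u$ with inputs $u',u''$, we impose $X[u,u]=X[u',u'']$.

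**(E4)** For a selection node $u$ with inputs $u',u''$, write $\xi_j=X[u',j+1]$. We impose
$$X[u'',j+1]=\langle\gamma_j\xi_j\rangle\quad(0\le j<B),\qquad X[u,u]=\sum_{j=0}^{B-1}\langle\beta_j\xi_j\rangle.$$

**(E5)** $X[c_1,c_1]=\langle\tau_L^8w\rangle$ and $X[g_1,1]=\langle\tau_Lw\rangle$. Recall that $\tau_L=t$.

**(E6)** Every entry that has not been mentioned, up to symmetry, equals $0$.

The number of multiplications of one level is at most
$$(24B^2-8B)+B(B-1)/2+(24B-2)+9\le40B^2,$$
so there are enough indices. The parameter $t$ occurs as a coefficient only in the first two equations of (E2). This gives Part 1 of Theorem 3.2.

Different mean nodes have different pairs of inputs, and each node is an input of at most one selection node. Consequently the left-hand sides of all equations are distinct entries. The entries that occur on no left-hand side are $w$, the $X[u',u'']$ in (E3), the $\xi_j$ in (E4), and the outputs $X[q_l,i]$ of multiplications. Every right-hand side involves only these entries and entries defined earlier in (E1) and (E2). The system is therefore triangular, and its coefficient matrices are linearly independent for every $t$.

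**Lemma 4.2.** *Let $t,\delta\in[0,1]$, and let $X$ be $\delta$-feasible. Then $\|X\|\le C$, and*
$$Xe_{q_l}-\tau_lXe_{p_l}=O(\delta^{2^{-L}}),\qquad\langle\tau_l^k\xi\rangle=\tau_l^k\xi+O(\delta^{2^{-L}})$$
*for every $l$ and every product used above.*

*Proof.* The diagonal entries in (E1) are at most $2$, and $X[q_L,q_L]\le4$. Consider $q_{L-1},\dots,q_1$, and then the nodes in the order of evaluation. Each remaining diagonal entry is, up to $\delta$, a combination of at most $B$ entries with coefficients in $[0,1]$. These entries lie in rows and columns whose diagonal entries have already been bounded. Since $X\succeq O$, we obtain $\|X\|\le C$.

Put $\epsilon_l=\delta^{2^{l-L}}$. Suppose that $X[p_l,q_l]=\tau_l+O(\epsilon_l)$ and $X[q_l,q_l]=\tau_l^2+O(\epsilon_l)$. This is true for $l=L$. The vector $\zeta=e_{q_l}-\tau_le_{p_l}$ then satisfies $\zeta^TX\zeta=O(\epsilon_l)$. Since $\|X\zeta\|^2\le\|X\|\,\zeta^TX\zeta$, we have $X\zeta=O(\epsilon_{l-1})$.

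By (7), every product of level $l$ is therefore correct up to $O(\epsilon_{l-1})$. For $l\ge2$, (E2) and $\tau_{l-1}=\tau_l^{8B}$ give the same hypothesis for $l-1$. The largest error is $O(\epsilon_0)$. ∎

To construct feasible points we use the following *exact completion*. Choose $w$, the entries $X[u',u'']$ in (E3), the $\xi_j$ in (E4), and $X[s_0,s_0]$. Set $X[q_l,i]=\tau_lX[p_l,i]$, and determine all other entries from the equations. Then every constraint except possibly $X[s_0,s_0]=0$ holds, and $Xe_{q_l}=\tau_lXe_{p_l}$.

Hence $X$ is congruent to the direct sum of a zero matrix and its principal submatrix $X'$ on the indices other than $q_1,\dots,q_L$. By diagonal dominance, $X\succeq O$ if the diagonal of $X'$ is nonnegative and its off-diagonal entries satisfy
$$|X[u,u']|\le\frac1n\sqrt{X[u,u]\,X[u',u']}.\tag{8}$$
In that case, the rank of $X$ is the number of positive diagonal entries of $X'$.

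### 4.3 Behavior of the Minimal Face

We prove Parts 2 and 3 of Theorem 3.2. Let $0\le t\le1/n$, and let $X$ be feasible for $(D_t)$. By Lemma 4.2, all products are exact.

The row of a mean node vanishes if the row of one of its inputs does. The row of a selection node vanishes if the row of its first input does. For $t>0$ it also vanishes if the row of its second input does, because $\gamma_j>0$.

The row of $s_0$ is zero. If $t>0$, these rules show that the rows of all $s_i$, $d_l$, $c_{l+1}$, $h_l$ and $g_l$ are zero. Then (E5) gives $tw=0$, so $w=0$ and the row of $c_1$ is zero. If $t=0$, the row of $c_1$ is zero directly by (E5). In both cases the rows of both sources vanish, and hence so do the rows of all nodes. The remaining entries are affine functions of $w$.

Conversely, consider the exact completion in which all chosen entries other than $w$ are zero. Take $w=0$ if $t>0$, and $|w|\le1/n$ if $t=0$. The node rows vanish and (8) holds. So this is a feasible point of rank $M+1+L=n-10L-5=r$.

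Thus the feasible set is a single point for $t>0$. For $t=0$ it is a bounded segment of positive length. The single point has $w=0$ and converges to the corresponding point of the segment, which has rank $r$.

Since the feasible set of $(D)$ is nonempty and bounded, no nonzero $X\succeq O$ satisfies $\mathcal A_0X=0$. By separation, some linear combination of $A_1,\dots,A_m$ is positive definite. So $(P)$ is strictly feasible, and Condition 1 holds.

For every $t\in[0,1/n]$, the minimal face consists of the matrices in $\mathbb S^n_+$ with range in
$$\operatorname{Span}\{e_0,\dots,e_M,\ e_{p_1}+\tau_1e_{q_1},\dots,e_{p_L}+\tau_Le_{q_L}\}.$$
Take these vectors as the last $r$ columns of $Q(t)$. Take the coordinate vectors of the nodes and of the $q_l$ as the other columns. Then $Q(t)$ is polynomial and nonsingular, so the face condition holds. By (1), $R(t)=R(0)+1$ for $t>0$.

### 4.4 The Relaxed Optimal Value

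For $0\le x<B^L$, define the open interval
$$J_x=\big\{2^{L+1}\big(8+32(8B)^{L-1}z\big): z\in\operatorname{int}I_x\big\}.$$

**Lemma 4.3.** *There is $\Lambda\ge1$, independent of $\sigma$, such that for every $x$, every $\alpha\in J_x$ and all sufficiently small $t>0$,*
$$\Lambda^{-1}\sigma^{4x/7}\le-v(t,t^\alpha)\le\Lambda\sigma^{4x/7}.$$

*Proof.* Put $\delta=t^\alpha$ and $\eta=\delta^{2^{-L-1}}$. Then $\eta=t^8\tau_1^{32z}$ for some $z\in\operatorname{int}I_x$.

Given $w>0$, evaluate the circuit with $\operatorname{val}(s_0)=\delta$ and $\operatorname{val}(c_1)=t^8w$. Then $\operatorname{val}(d_1)=\eta$. Since $z$ is an interior point, Lemma 4.1 applies for small $t$, uniformly for $w$ in any compact subset of $(0,\infty)$. It gives
$$\sqrt{\operatorname{val}(g_1)}=t\,w^{1/8}\sigma^{x/2}.\tag{9}$$
For small $t$ it also shows that all values lie in $[\delta,1]$, and that all values other than those of $s_0,\dots,s_L$ are at least $\eta^2$. The errors in Lemma 4.2 are $O(\eta^2)$.

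*Upper bound.* Let $X$ be $\delta$-feasible. We have $w\le2$, and we may assume that $w\ge\sigma^{4x/7}$. We claim that $X[u,u]\le C\operatorname{val}(u)$ for every node $u$.

For the sources, this follows from (E1) and (E5). For a mean node it follows inductively from
$$X[u,u]\le\sqrt{X[u',u']X[u'',u'']}+\delta.$$
For a selection node, positive semidefiniteness and Lemma 4.2 give
$$|\xi_j|\le\sqrt{2X[u',u']}\le C\sqrt{\operatorname{val}(u')},$$
$$\gamma_j|\xi_j|\le\sqrt{2X[u'',u'']}+C\eta^2\le C\sqrt{\operatorname{val}(u'')}.$$
Hence $\beta_j|\xi_j|\le C\operatorname{val}(u)$ for each $j$, and so
$$X[u,u]\le\sum_j\beta_j|\xi_j|+C\eta^2\le C\operatorname{val}(u).$$
This proves the claim. By (E5) and (9),
$$tw\le\sqrt{2X[g_1,g_1]}+C\eta^2\le C\,t\,w^{1/8}\sigma^{x/2}.$$
Thus $w\le C\sigma^{4x/7}$.

*Lower bound.* Put $\epsilon=1/n$. We form an exact completion with $w=\epsilon^{D+2}\sigma^{4x/7}$ and $X[s_0,s_0]=\delta$, treating the nodes in the order of evaluation. For a mean node, choose
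$$X[u',u'']=\epsilon\sqrt{X[u',u']X[u'',u'']}.$$
For a selection node, take an index $j$ attaining the maximum in $\operatorname{val}(u)$, and choose
$$\xi_j=\epsilon\min\big\{\sqrt{X[u',u']},\ \sqrt{X[u'',u'']}/\gamma_j\big\}.$$
Set the other $\xi_i$ of this node to zero.

Each step loses at most one further factor $\epsilon$, so
$$\epsilon^D\operatorname{val}(u)\le X[u,u]\le\operatorname{val}(u)\le1$$
for every node.

We check (8). It holds for the off-diagonal entries in (E3) and (E4) by construction, and for $X[0,1]=w$. Each nonzero entry $X[p_l,i]$ is a nonnegative power of $\tau_l$ times one of $\xi_j$, $w$ and $\tau_l$. So it is at most $\epsilon$ for small $t$. The only remaining entry is $X[g_1,1]=tw$. Since $w^{7/8}\le\epsilon^{1+D/2}\sigma^{x/2}$, equation (9) gives
$$tw\le\epsilon^{1+D/2}\sqrt{\operatorname{val}(g_1)}\le\epsilon\sqrt{X[g_1,g_1]}.$$
Therefore $X$ is $\delta$-feasible, and $-v(t,\delta)\ge\epsilon^{D+2}\sigma^{4x/7}$. ∎

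*Proof of Theorem 3.2.* Only Part 4 remains. Choose a rational $\sigma\in(0,1)$ with $\Lambda^2\sigma^{4/7}\le1/2$.

By Lemma 2.3, each $J_x$ contains an open interval of exponents $\alpha$ for which $t^\alpha$ is a tolerance for one plateau value $\nu_x$. By Lemma 4.3, $\nu_x<0$ and
$$|\nu_{x+1}|\le\Lambda\sigma^{4(x+1)/7}\le\tfrac12\Lambda^{-1}\sigma^{4x/7}\le\tfrac12|\nu_x|.$$
For $x=B^L-1$, every $z\in I_x$ is at least $2(B-1)\ge B$. Hence $J_x\subset(B^L,\infty)$. ∎

## 5 Simpler Perturbations and an Application to a Control Problem

### 5.1 One Constraint, and Linear Programs

We show that Theorem 3.2 needs both of its perturbed constraints, and that it has no analogue with diagonal data. Example 3.4 attains the bounds in both propositions.

**Proposition 5.1.** *Under Condition 1, suppose that $A_1(t)=A_1+tE$ and $b_1(t)=b_1+t\beta$, and that the other constraints do not depend on $t$. Then there are at most two plateau values.*

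*Proof.* Suppose that $\nu_1=v(0,0)<\nu_2<\nu_3$ are plateau values. Put $f(X)=A_1\bullet X-b_1$ and $g(X)=E\bullet X-\beta$. Let $\mathcal C_\delta$ be the set of $X\in\mathbb S^n_+$ that satisfy the other constraints up to $\delta$. We use the following observation.

> (∗) There are no $X^+,X^-\in\mathcal C_0$ with $A_0\bullet X^\pm\le\nu_2$ and $(f+tg)(X^+)\ge0\ge(f+tg)(X^-)$ for all small $t>0$.

Indeed, a convex combination of such points would be feasible for $(D_t)$. This would give $\nu_3\le\nu_2$ by Lemma 2.2.

Let $X^*$ be optimal for $(D)$. By (∗), $g(X^*)\ne0$. After changing the sign of the first constraint if necessary, we may assume that $g(X^*)>0$. Then $f\ge0$ on $\mathcal C_0$. Otherwise, a point of $\mathcal C_0$ close to $X^*$ with $f<0$ would contradict (∗).

Let $\delta(t)$ be a tolerance for $\nu_2$, and let $X_t$ attain $v(t,\delta(t))$. Choose $\Omega$ bounding the traces of $X^*$ and the $X_t$. The accumulation points of $X_t$ are feasible for $(D)$ and have objective value $\nu_2$. By (∗), $g$ is positive at each of them. So $g(X_t)\ge2\gamma$ for some $\gamma>0$ and all small $t$.

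We also have $\delta(t)/t\to0$. Otherwise $X^*$ would be $\kappa\delta(t)$-feasible along a sequence for some $\kappa$, and then $\nu_2\le\nu_1$. It follows that $f(X_t)\le-\gamma t$ for small $t$.

The function
$$\psi(\delta)=\max\{-f(X):X\in\mathcal C_\delta,\ \operatorname{tr}X\le\Omega\}$$
is semialgebraic. By compactness it tends to $\psi(0)=0$ as $\delta\to0$, and $\psi(\delta(t))\ge\gamma t$. So $\psi(\delta)\sim a\delta^p$ for some $a,p>0$ (see [5]). For each fixed $\kappa$ and small $t$, we obtain $\psi(\kappa\delta(t))\ge\kappa^p\gamma t/2$.

A maximizer $X_t'$ for $\psi(\kappa\delta(t))$ therefore satisfies $(f+tg)(X_t')\le(C-\kappa^p\gamma/2)t$, with $C$ independent of $\kappa$. On the other hand, $(f+tg)(X^*)=tg(X^*)$. For large $\kappa$, a convex combination of $X^*$ and $X'_t$, with weight $O(\kappa^{-p})$ on $X_t'$, satisfies the first constraint exactly. It is $\kappa\delta(t)$-feasible. Hence $\nu_2\le\nu_1+O(\kappa^{-p})$, which is false for large $\kappa$. ∎

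**Proposition 5.2.** *Under Condition 1, suppose that all data matrices are diagonal, that $s$ constraints are affine in $t$, and that the others do not depend on $t$. Then there are at most $s+1$ plateau values.*

*Proof.* The function $v(t,\cdot)$ is piecewise affine. Each positive breakpoint is the $\delta$-coordinate of a vertex of the polyhedron of pairs $(x,\delta)$ for which $\operatorname{diag}(x)$ is $\delta$-feasible.

At such a vertex, at most one of the two inequalities of each constraint is active. By Cramer's rule, the breakpoint belongs to a fixed finite list of quotients of polynomials in $t$ of degree at most $s$. For small $t$ it is thus within a constant factor of $t^k$ for an integer $k\le s$. So there is $C\geq1$ such that $v(t,\cdot)$ is affine on $(0,t^s/C]$ and on $[Ct^{k+1},t^k/C]$ for $0\le k<s$.

Suppose that there are $s+2$ plateau values, with tolerances $\delta_i$. Pass to a sequence $t\to0$ along which every ratio $\delta_i(t)/t^k$, $0\le k\le s$, converges in $[0,\infty]$. Let $k_i$ be the largest such $k$ for which the limit is zero. Two tolerances have the same $k_i=k$.

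After multiplication by a large constant, both lie in the affine interval with right endpoint $t^k/C$. The function $v$ is bounded at these two points and, by (2) and monotonicity, at the endpoint. Its slope on the interval is therefore $O(t^{-k})$. Both tolerances are $o(t^k)$, so their plateau values coincide. This is a contradiction. ∎

### 5.2 The $H_\infty$ State Feedback Example

The control problem in [12, Section 5.1] is an SDP of order $8$ with a strictly feasible primal problem and optimal value $-\sqrt5$. Each of the perturbations (P1)–(P3) considered there changes one entry in the second row of $A_5$, and its transpose if it is off the diagonal, by a multiple of a small parameter. We take this parameter as $t$.

The coefficient matrices are linearly independent. The matrix $e_6e_6^T$ is feasible for every $(D_t)$ and has objective value $0$. Thus Condition 1 holds. The function $v(t,0)$ is bounded and semialgebraic, so it has a limit.

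By Lemma 2.2 and Proposition 5.1, the only plateau values are $-\sqrt5$ and $\lim_{t\downarrow0}v(t,0)$. This agrees with [12, Table 1], where each perturbed problem starts near $-\sqrt5$ and settles at one other value. The intermediate output $-2.1078\ldots$ for (P1) is consistent with a transition between the two. Theorem 3.2 shows that this simple pattern does not extend to general SDPs with two perturbed entries.

## 6 Conclusions

Under Condition 1, the largest number of plateau values of an SDP of order $n$ is $2^{\Theta(n\log n)}$. This order is reached by a linear perturbation of two entries for which the minimal face moves polynomially and the rank condition of [12] fails by one. A linear perturbation of one constraint produces at most one false value. With two constraints, small residuals, a small duality gap and stability under a reduction of the tolerance can occur together at $n^{\Omega(n)}$ different wrong values.

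Our results are asymptotic in $t$, and we have not tried to make the required size of $t$ explicit. The false values in Theorem 3.2 are well separated in relative terms, but they are small in absolute terms. The constant in the exponent of $N(n)$ remains open between $1/22$ and $2$. It would also be interesting to determine the largest number of plateau values for matrix-wise perturbations of $H_\infty$ control problems.
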